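# Rationing Clears Large Aggregative Games in a Time Independent of the Population Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large population with arbitrary convex action sets and convex costs faces a hard convex constraint on its average action. Players revise one at a time, making a logit choice among the actions that keep the constraint satisfied. No price is attached to the constraint. We prove that their joint behavior converges exponentially fast, in relative entropy per player and up to an error that vanishes in large populations, to the behavior a market-clearing toll would induce. For logit precision $\beta$, the relaxation time is of order $\beta^2$ revisions per player, whatever the number of players and types, and this order is optimal. For a single capacity, the toll can be read from the unused capacity, which becomes exponentially distributed. We deduce unilateral, always feasible learning rules that have no regret against collective deviations in any aggregative game. They converge in norm, on time average, to the variational Wardrop equilibria of merely monotone nonatomic games with infinitely many types.

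## 1. Introduction

This paper shows that rationing a large population has the same effect as charging it the market-clearing toll, after a number of revisions per player that does not grow with the population. This yields unilateral dynamics converging to the variational Wardrop equilibrium (VWE) of Jacquot and Wan [14].

**A motivating example.** Thirty million households share a network of limited peak capacity. At a VWE they behave as if they all paid one toll for this capacity. Suppose now that the operator knows nothing about the households and charges no toll. It only keeps the running total and refuses requests that would exceed the capacity.

If households make only improving moves, the capacity stays with those who took it first. If they sometimes err, small amounts are released and taken up by others. But the capacity available at any moment is then a fraction of *one* household's consumption, and a reallocation among millions has to pass through it. One might expect the time needed per household to grow with the population. We show that it does not.

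Jacquot and Wan define the VWE through collective deviations, and their conclusion leaves evolutionary dynamics open. They point to two obstacles besides the infinity of types. Unilateral moves can break the constraint, and a feasible collective move need not split into feasible unilateral ones. Our main inequality removes the second obstacle at the level of distributions: unilateral logit revisions capture a fixed fraction of the free energy that a collective move could release.

**Main results.** Theorem 3.1 is the central result. It gives exponential convergence to the tolled behavior in $O(\beta^2)$ revisions per player, with no regularity of the action sets and no similarity between players. It follows from an entropy inequality, Theorem 3.2, whose constant is independent of the number of players. Proposition 3.1 shows that $\beta^2$ is optimal. Theorem 3.3 identifies the law of the unused capacity.

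Theorem 4.1 treats costs that depend on the aggregate, without monotonicity. Under rationed logit fictitious play, the regret against all feasible *joint* deviations is below $\varepsilon$ after $\tilde O(\varepsilon^{-5})$ revisions per player, in every large enough population. Theorem 4.2 deduces convergence in norm to the set of VWE. Fictitious play achieves this in public products games with a monotone tariff, and a variant based on marginal costs achieves it in all monotone games. The approximation theorem of [14] requires strong or aggregatively strong monotonicity.

**Related work.** Algorithms and evolutionary dynamics for coupling constraints usually rely on a coordinator or on dual variables [12, 18]. A recent primal method dispenses with multipliers [23]. Feasibility at all times is obtained by Sachs et al. [21], for a class of finite-player games with an interior equilibrium. Learning in monotone nonatomic games without coupling constraints is studied in [13].

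Logit revisions in potential games lead to Gibbs measures [6], also under restrictions on moves [17]. Shah and Shin [22] obtain nearly linear convergence times for a modified logit dynamics with finitely many actions. The fact that a hard constraint acts as a price *at stationarity* is the Gibbs conditioning principle [9]. It appears in Foley's statistical equilibrium [10] and in loss networks [15]. For loss networks with finitely many call types, Zachary [26] proves convergence of the fluid limit. Our contribution is a sharp time scale, uniform over all populations, and its consequences for learning.

With fixed costs, our process is a Gibbs sampler. The closest work is that of Ascolani, Lavenant and Zanella [2], who prove entropy contraction for strongly log-concave targets with a smooth interaction. We borrow their idea of comparing a revision with a partial step along a triangular transport map. A hard constraint is not a smooth interaction, and the bounds for general convex bodies are superlinear in the dimension (see [16]). The new ingredient here is a step proportional to the unused capacity. The gradient of this step supplies the dissipation near the boundary, where the step itself vanishes.

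**Structure.** Section 2 presents the model. Section 3 treats fixed costs and Section 4 treats learning. Section 5 returns to the example. The appendix converts a small equilibrium gap into a small distance.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_p$ for the $L^2$ product and $L^p$ norms on $[0,1]$, and $\mathrm{KL}$ for relative entropy. For $x=(x_1,\dots,x_N)$, set $\bar x=\frac1N\sum_i x_i$. The symbol $\tilde O$ hides logarithmic factors. We often use
$$Z\ge0,\quad \mathbb EZ\le1\quad\Longrightarrow\quad \mathbb E(\log Z)_+\le1. \tag{1}$$
Let $q$ be a product measure, let each $g_i$ take values in an interval of length one, and put $G=\frac1N\sum_i(g_i(x_i)-\mathbb E_qg_i)$. Hoeffding's lemma gives $\mathbb E_qe^{tNG}\le e^{Nt^2/8}$. The variational formula for entropy, and integration over a Gaussian $t$, then give respectively
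$$|\mathbb E_\nu G|\le \frac{\mathrm{KL}(\nu\|q)}{tN}+\frac t8\quad(t>0),\qquad \mathbb E_qe^{NG^2}\le\sqrt2. \tag{2}$$

## 2. Coupling Constraints, Rationing and Clearing Tolls

### 2.1. Nonatomic games and VWE

Players are the points of $\Theta=[0,1]$. Actions lie in a compact convex set $\mathcal M\subset\{y\in\mathbb R^T:|y|\le\frac12\}$. Player $\theta$ has action set $\mathcal X_\theta$ and cost $f_\theta(x_\theta,\int x)$. The numerical bounds are a choice of units.

**Assumption 1.** Each $\mathcal X_\theta\subset\mathcal M$ is nonempty, convex and compact. Each $f_\theta(\cdot,Y)$ is convex and differentiable near $\mathcal M$, and $\nabla_1f_\theta$ is continuous on $\mathcal M^2$ with $|\nabla_1f_\theta|\le1$. The map $\theta\mapsto(\mathcal X_\theta,\nabla_1f_\theta)$ is measurable for the Hausdorff and uniform distances.

A *profile* is a measurable selection of $\theta\mapsto\mathcal X_\theta$. Let $\boldsymbol{\mathcal X}(A)$ be the set of profiles with $\int x\in A$.

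**Assumption 2.** The set $A\subsetneq\mathbb R^T$ is closed and convex. For some $\rho\in(0,1]$, it contains the ball of radius $2\rho$ around the aggregate of some profile.

**Definition 2.1** ([14]). Put $g_x(\theta)=\nabla_1f_\theta(x_\theta,\int x)$. A *VWE* is a profile $x^*\in\boldsymbol{\mathcal X}(A)$ with $\langle g_{x^*},y-x^*\rangle_2\ge0$ for all $y\in\boldsymbol{\mathcal X}(A)$. Their set is denoted by $\mathcal W$.

The game is *monotone* if $\langle g_x-g_y,x-y\rangle_2\ge0$ for all $x,y\in L^2(\Theta,\mathcal M)$. It is *strongly*, or *aggregatively strongly*, monotone with modulus $\gamma$ if $0$ can be replaced by $\gamma\|x-y\|_2^2$, or by $\gamma|\int x-\int y|^2$. A *public products game* has costs $f_\theta(y,Y)=\langle y,p(Y)\rangle-u_\theta(y)$, and $p$ is its *tariff*.

### 2.2. Rationed logit revisions

Consider $N$ players with nonempty compact convex action sets $\mathcal X_i\subset\mathcal M$, and let
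$$\Omega=\Big\{x\in\prod_i\mathcal X_i:\ \bar x\in A\Big\}.$$
Let $\mu_i$ be the uniform probability on $\mathcal X_i$ and $\mu=\bigotimes_i\mu_i$. Volumes and derivatives in $x_i$ are taken in the affine hull of $\mathcal X_i$. A *law* is a probability $\nu$ with $\mathrm{KL}(\nu\|\mu)<\infty$, identified with its density with respect to $\mu$.

**Assumption 3.** For some $z\in\prod_i\mathcal X_i$, the ball of radius $\rho$ around $\bar z$ lies in $A$. The initial profile has a law $\nu_0$ on $\Omega$ with $\nu_0\le e^{bN}$.

This assumption is in force from now on. For example, if $U\sim\mu$, the law of $z+\rho(U-z)$ is admissible with $b=T\log(1/\rho)$. Fix $\beta\ge1$ and set
$$B=\beta+2T+b,\qquad \eta=\frac{B}{\rho\sqrt N}\ \ge\frac1N .$$

**Definition 2.2.** Let $c_i:\mathcal X_i\to[0,1]$ be continuous convex costs. In a *rationed logit revision*, a uniformly chosen player $i$ draws a new action from the probability proportional to
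$$e^{-\beta c_i(y)}\,\mathbf 1\{(y,x_{-i})\in\Omega\}\,\mu_i(dy).$$
She keeps her action if this measure is zero. The transition kernel is $P=\frac1N\sum_iP_i$.

Equivalently, she submits ordinary logit choices until one is accepted. The profile never leaves $\Omega$.

The kernel $P_i$ resamples $x_i$ from its conditional distribution under $\pi\propto e^{-\beta\sum_i c_i}\mathbf 1_\Omega\,\mu$. Define the *free energy* of a law, and the *dissipation* of a law on $\Omega$, by
$$\mathcal F(\nu)=\beta\,\mathbb E_\nu\sum_ic_i(x_i)+\mathrm{KL}(\nu\|\mu)\ge0,\qquad \mathcal D(\nu)=\frac1N\sum_i\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot|x_{-i})\,\|\,\pi(\cdot|x_{-i})\big).$$
For laws on $\Omega$, $\mathcal F(\nu)-\mathrm{KL}(\nu\|\pi)$ is constant. The chain rule and convexity of entropy therefore give
$$\mathcal F(\nu P)\le\mathcal F(\nu)-\mathcal D(\nu). \tag{3}$$

The *slack*, or total unused capacity, is
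$$\sigma(x)=N\inf_{|a|=1}\ \sup_{Y\in A}\langle a,Y-\bar x\rangle .$$
It is concave, and $1$-Lipschitz in each $x_i$. Moreover $\Omega=\{\sigma\ge0\}$, $\sigma(z)\ge N\rho$, and $\sigma(x)\ge-N\operatorname{dist}(\bar x,A)$.

### 2.3. The clearing toll

Our benchmark is an auctioneer who knows all types, lifts the constraint and charges a toll.

**Definition 2.3.** For $\lambda\in\mathbb R^T$, let $q^\lambda=\bigotimes_iq_i^\lambda$, where $q_i^\lambda\propto e^{-\beta(c_i+\langle\lambda,\cdot\rangle)}\mu_i$, and let $m^\lambda=\mathbb E_{q^\lambda}\bar x$. The toll $\lambda$ is *clearing* if $m^\lambda\in A$ and $\langle\lambda,Y-m^\lambda\rangle\le0$ for all $Y\in A$.

For a clearing toll we write $q$ and $m$. For any law $\nu$, define the *excess free energy per player* and its pointwise version:
$$\mathcal E(\nu)=\frac{\mathcal F(\nu)-\mathcal F(q)}N=\mathbb E_\nu h_\nu,\qquad h_\nu(x)=\frac1N\Big(\log\nu(x)+\beta\sum_ic_i(x_i)-\mathcal F(q)\Big).$$

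**Lemma 2.1.** *A clearing toll exists, and $\beta|\lambda|\le B/\rho$. For every law $\nu$,*
$$h_\nu(x)=\frac1N\log\frac{\nu(x)}{q(x)}+\beta\langle\lambda,m-\bar x\rangle. \tag{4}$$
*For $r\in[0,\frac12]$, the image $q_{(r)}$ of $q$ under $x\mapsto(1-r)x+rz$ satisfies*
$$h_{q_{(r)}}\big((1-r)x+rz\big)\le \beta\langle\lambda,m-\bar x\rangle+Br. \tag{5}$$

*Proof.* Consider the convex, lower semicontinuous function
$$\lambda\mapsto\frac1{\beta N}\sum_i\log\int e^{-\beta(c_i+\langle\lambda,\cdot\rangle)}d\mu_i+\sup_{Y\in A}\langle\lambda,Y\rangle .$$
Restricting the integrals to $z_i+\frac\rho2(\mathcal X_i-z_i)$ bounds it below by $\rho|\lambda|/2$ minus a constant. So it has a minimizer, and the first-order condition is Definition 2.3.

The function $h_q+\beta\langle\lambda,\bar x\rangle$ is constant and $\mathbb E_qh_q=0$, which gives (4). The contraction raises each $c_i$ by at most $r$, and each log-density by at most $-T\log(1-r)\le2Tr$. This gives (5). Finally, (5) and (4) imply
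$$Br\ge\mathcal E(q_{(r)})\ge\beta r\langle\lambda,m-\bar z\rangle\ge\beta r\rho|\lambda|. \qquad∎$$

By (4),
$$\mathcal E(\nu)\ge\tfrac1N\mathrm{KL}(\nu\|q)\quad\text{whenever }\mathbb E_\nu\bar x\in A. \tag{6}$$
Thus $q$ is the unique minimizer of $\mathcal F$ among such laws. If $\nu$ is a law on $\Omega$, then (4) and (1) also give
$$Nh_\nu\ge\log(\nu/q)\quad\nu\text{-a.e.},\qquad \mathbb E_\nu(h_\nu)_-\le1/N. \tag{7}$$

## 3. Rationing Reproduces the Clearing Toll

### 3.1. Convergence at a speed independent of the population

**Theorem 3.1** (Convergence to the tolled behavior). *There is a universal constant $C$ such that, with $t_*=CB^2/\rho^2$, the law $\nu_n=\nu_0P^n$ satisfies*
$$\frac1N\mathrm{KL}(\nu_n\|q)\ \le\ \mathcal E(\nu_n)\ \le\ B\exp\Big(-\frac{n}{N t_*}\Big)+18\eta\qquad\text{for all }n\ge0 .$$

Here $n/N$ is the number of revisions per player. Since $q$ is a product, the bound also controls the average over players of the relative entropy of their individual behavior. By (2), it controls the expectation of every bounded population average.

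The theorem follows from an inequality for the truncated excess $\mathcal E_B(\nu)=\mathbb E_\nu\min\{(h_\nu)_+,B\}$.

**Theorem 3.2** (Entropy inequality). *Every law $\nu$ on $\Omega$ satisfies*
$$\mathcal E_B(\nu)\le t_*\,\mathcal D(\nu)+18\eta .$$

The proof uses three known facts and three lemmas.

- **(F1)** Between compactly supported densities $p,p'$ on a Euclidean space, the optimal map $\tau$ for the quadratic cost is the gradient of a convex function. At $p$-almost every point it has a symmetric positive definite derivative, and $p=p'(\tau)\det D\tau$ [24, Thms. 2.12 and 4.8]. It can be chosen measurably in a parameter [25, Cor. 5.22].
- **(F2)** If $\psi$ is injective and approximately differentiable on a measurable set $E$, then $\int_Eg(\psi)|\det D\psi|\le\int g$ for $g\ge0$ [1, §5.5].
- **(F3)** There is a universal $C_0$ such that $W_2^2(p,p')\le C_0\mathrm{KL}(p\|p')$ whenever $p'$ is log-concave with support of diameter at most one. Here $W_2$ is the quadratic Wasserstein distance. This combines the logarithmic Sobolev inequality of [7] with the Otto–Villani theorem, in the form given in [8].

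**Lemma 3.1.** *Let $Q$ be symmetric positive definite, $s\in[0,\frac12]$, and $|u||v|\le\frac14$. Then $(1-s)I+sQ+uv^\top$ has positive determinant, and*
$$\log\det\big((1-s)I+sQ+uv^\top\big)\ge s\log\det Q+\langle u,v\rangle-6|u|^2|v|^2 .$$

*Proof.* Put $S=(1-s)I+sQ$, $w=|u||v|$ and $\epsilon=\|S^{-1}-I\|_{\rm op}$. The function $\chi(t)=t-1-\log t$ is nonnegative, and at least $(t-1)^2/4$ on $(0,2]$. If $a$ is an eigenvalue of $Q$ and $a'=1-s+sa\ge\frac12$, then
$$\log a'-s\log a=(1-s)\chi(1/a')+s\chi(a/a')\ge\tfrac18(1/a'-1)^2 .$$
Hence $\log\det S\ge s\log\det Q+\epsilon^2/8$.

Next, $\det(S+uv^\top)=(1+t)\det S$, where $t=v^\top S^{-1}u$ and $|t|\le2w\le\frac12$. Therefore
$$\log(1+t)\ge t-t^2\ge\langle u,v\rangle-w\epsilon-4w^2 .$$
Conclude with $w\epsilon\le\epsilon^2/8+2w^2$. ∎

Given a law $\nu$ and a product law $q'$, let $\tau_i(x_{<i},\cdot)$ be the optimal map from $\nu(\cdot|x_{<i})$ to $q_i'$. The *triangular map* $\tau=(\tau_i)_i$ sends $\nu$ to $q'$. It is a collective move. The next lemma says how much of its gain unilateral revisions obtain.

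**Lemma 3.2** (Unilateral moves). *Let $\nu$ be a law on $\Omega$ and $\tau$ the triangular map to a product law $q'$. Let $\phi:\mathbb R_+\to[0,\frac12]$ be $\kappa$-Lipschitz, with $\phi(0)=0$ and $\kappa\le\frac14$. Put $s=\phi\circ\sigma$. Then*
$$\mathcal D(\nu)\ge\mathbb E_\nu\Big[s(x)\big(h_\nu(x)-h_{q'}(\tau(x))\big)+\frac1N\langle\nabla s(x),\tau(x)-x\rangle-\frac{6\kappa^2}N|\tau(x)-x|^2\Big].$$

*Proof.* The function $s$ is Lipschitz, hence differentiable $\nu$-a.e. Fix $i$ and a $\nu$-typical $x_{-i}$. Write $\nu',\pi'$ for the conditional densities, and view $s$ and $\tau_i$ as functions of $a=x_i$. Define
$$\psi(a)=a+s(a)\big(\tau_i(a)-a\big)\in\mathcal X_i .$$
This move has length at most $s\le\sigma$, so it keeps the profile in $\Omega$. We have
$$\psi(a)-\psi(a')=(1-s(a))(a-a')+s(a)\big(\tau_i(a)-\tau_i(a')\big)+\big(s(a)-s(a')\big)\big(\tau_i(a')-a'\big).$$
Since $\tau_i$ is monotone, the inner product with $a-a'$ is at least $(\frac12-\kappa)|a-a'|^2$. So $\psi$ is injective.

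Its derivative is $(1-s)I+sD_i\tau_i+(\tau_i-a)(\nabla_is)^\top$. By Lemma 3.1 and (F1), $\nu'$-a.e.,
$$\log\det D\psi\ge s\log\frac{\nu(x_i|x_{<i})}{q_i'(\tau_i)}+\langle\nabla_is,\tau_i-x_i\rangle-6\kappa^2|\tau_i-x_i|^2. \tag{8}$$
By (F2), $\pi'(\psi)\det D\psi/\nu'$ has $\nu'$-mean at most one. Jensen's inequality gives
$$\mathrm{KL}(\nu'\|\pi')\ge\mathbb E_{\nu'}\big[\log\det D\psi+\beta\big(c_i(a)-c_i(\psi(a))\big)\big].$$
By convexity, $c_i(a)-c_i(\psi(a))\ge s\,(c_i(a)-c_i(\tau_i))$. Insert this and (8), integrate over $x_{-i}$, and average over $i$. All terms are integrable because $\nu$ and $q'$ have finite entropy. Since $\prod_i\nu(x_i|x_{<i})=\nu(x)$, the coefficient of $s$ is $h_\nu(x)-h_{q'}(\tau(x))$. ∎

We shall tune $q'$ to the value of $h_\nu$, so we need $h_\nu$ to be almost constant. Measure the defect by
$$v(\nu)=\mathbb E_\nu\big(\mathcal E(\nu)-h_\nu\big)_+ .$$
The following decomposition is an entropic form of the slicing method of [5].

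**Lemma 3.3** (Flattening). *Every law $\nu$ on $\Omega$ is a mixture $\int_{\mathbb R}\nu^a\,p(a)\,da$ of laws on $\Omega$ such that*
$$\int\mathcal D(\nu^a)\,p\le2\mathcal D(\nu),\qquad\int v(\nu^a)\,p\le\frac1N,\qquad \mathcal E_B(\nu)\le\int\min\{\mathcal E(\nu^a),B\}\,p+\frac2N .$$

*Proof.* Let $F=d\nu/d\pi$ and $\Psi_a(t)=\frac12\min\{t^2e^{-a},e^a\}$. Then $\int\Psi_a(t)\,da=t$ and $0\le t\Psi_a'(t)\le2\Psi_a(t)$. Set $p(a)=\mathbb E_\pi\Psi_a(F)$ and $\nu^a=\Psi_a(F)\pi/p(a)$.

*First inequality.* Let $\Phi(u,w)=u\log(u/w)-u+w=\int_w^u\frac{u-t}t\,dt$. Then $\mathcal D(\nu)=\frac1N\sum_i\mathbb E_\pi\Phi(F,P_iF)$. The function $\Phi$ is homogeneous of degree one, and the conditional mean minimizes the expectation over second arguments that depend only on $x_{-i}$. Hence
$$p(a)\mathcal D(\nu^a)\le\frac1N\sum_i\mathbb E_\pi\Phi\big(\Psi_a(F),\Psi_a(P_iF)\big).$$
For either order of $u$ and $w$,
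$$\Phi(\Psi_a(u),\Psi_a(w))=\int_w^u\big(\Psi_a(u)-\Psi_a(t)\big)\frac{\Psi_a'(t)}{\Psi_a(t)}\,dt\le2\int_w^u\frac{\Psi_a(u)-\Psi_a(t)}t\,dt .$$
The right side integrates over $a$ to $2\Phi(u,w)$.

*Second inequality.* Under the joint distribution $p(a)\,da\,\nu^a(dx)$, the variable $\xi=a-\log F(x)$ has density $\frac12e^{-|\xi|}$. Also $Nh_{\nu^a}=k_a-2\xi_+$ for a constant $k_a$. Thus $N(\mathcal E(\nu^a)-h_{\nu^a})\le2\xi_+$, whose mean is one.

*Third inequality.* We have $N(h_\nu-h_{\nu^a})=\log(\nu/\nu^a)$. By (1) and Jensen's inequality,
$$\mathbb E_{\nu^a}\min\{h_\nu,B\}\le\min\{\mathcal E(\nu^a),B\}+1/N .$$
Average over $a$, and use (7) to pass to the positive part. ∎

*Proof of Theorem 3.2.* Set
$$C_1=2C_0+1,\qquad s_0=\frac{\rho^2}{24C_1B^2},\qquad\kappa=\frac{s_0B}\rho,\qquad t_*=\frac8{s_0}.$$
By Lemma 3.3, it suffices to prove that every law $\nu$ on $\Omega$ satisfies
$$H:=\min\{\mathcal E(\nu),B\}\le\frac4{s_0}\mathcal D(\nu)+4v(\nu)+12\eta. \tag{9}$$

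Let $r=H/(2B)$ and let $\tau$ be the triangular map from $\nu$ to $q$. Then $y=(1-r)\tau+rz$ is the triangular map to $q_{(r)}$. Apply Lemma 3.2 to it, with
$$s=\min\{\kappa\sigma,s_0\}.$$
Put $\zeta=|\bar\tau-m|$. The coordinates of $\tau(x)$ are independent under $\nu$, so $\mathbb E_\nu\zeta\le N^{-1/2}$. We bound the three terms of the lemma.

*The free energy term.* By Lemma 2.1, $h_{q_{(r)}}(y)\le B\zeta/\rho+H/2$. Hence
$$s\,\big(h_\nu(x)-h_{q_{(r)}}(y)\big)\ge \frac{sH}2-s_0\big(\mathcal E(\nu)-h_\nu\big)_+-\kappa\zeta. \tag{10}$$

*The gradient term.* Where $s=s_0$, the function $s$ is maximal, so $\nabla s=0$ a.e. Where $s<s_0$, concavity of $\sigma$ gives
$$\langle\nabla s,y-x\rangle\ge\kappa\sigma(y)-s_0,\qquad \sigma(y)\ge(1-r)\sigma(\tau)+r\sigma(z)\ge N(r\rho-\zeta).$$
Since $\kappa r\rho=s_0H/2$,
$$\frac1N\langle\nabla s,y-x\rangle\ge\frac{s_0H}2\mathbf 1\{s<s_0\}-\kappa\zeta-\frac{s_0}N. \tag{11}$$
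The leading terms of (10) and (11) add up to at least $s_0H/2$ at every point. Thus we need no information on how close $\nu$ lies to the boundary.

*The quadratic term.* Let $W=\frac1N\mathbb E_\nu|y-x|^2$. Each $q_i$ is log-concave. By (F3), the chain rule and (6),
$$\mathbb E_\nu|\tau-x|^2\le C_0\mathrm{KL}(\nu\|q)\le C_0N\mathcal E(\nu).$$
If $\mathcal E(\nu)\le B$, then $W\le2C_0H+2r^2\le C_1H$. Otherwise $W\le1\le H$. In both cases $6\kappa^2W\le s_0H/4$.

Adding the three bounds, and using $\kappa N^{-1/2}=s_0\eta$, we get
$$\mathcal D(\nu)\ge s_0\big(H/4-v(\nu)-3\eta\big),$$
which is (9). ∎

*Proof of Theorem 3.1.* Since $\mathcal F(q)\ge0$, we have $h_{\nu_0}\le b+\beta\le B$. The function $Nh_\nu$ equals $\log(d\nu/d\pi)$ plus a fixed constant, and $P$ acts on $d\nu/d\pi$ by averaging. So $h_{\nu_n}\le B$ for all $n$, and $\mathcal E(\nu_n)\le\mathcal E_B(\nu_n)$. By (3) and Theorem 3.2,
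$$\mathcal E(\nu_{n+1})-18\eta\le\Big(1-\frac1{Nt_*}\Big)\big(\mathcal E(\nu_n)-18\eta\big).$$
Iterate and use (6). ∎

### 3.2. Optimality of the time scale

**Proposition 3.1.** *For $\beta\ge128$ and $N\ge\beta^2$, there is a population with $T=1$, $\rho=\frac12$ and $b=\log4$ such that $\frac1N\mathrm{KL}(\nu_n\|q)\ge\frac1{32}$ whenever $n/N\le2^{-12}\beta^2$.*

*Proof.* Take $\mathcal X_i=[-\frac12,\frac12]$, $c_i(y)=\frac12-y$ and $A=(-\infty,0]$. Then $\lambda=1$ and $q=\mu$. Let $\nu_0$ be uniform on $[-\frac14,\frac14]^N\cap\Omega$. By (4), $\mathcal E(\nu_0)\le\log4+\beta/(4\sqrt N)\le2$. So (3) gives $\sum_n\mathcal D(\nu_n)\le2N$.

Under $\pi(\cdot|x_{-i})$, the action is $y=w-\xi/\beta$, where $w$ is the largest feasible action and $\xi$ is a truncated standard exponential. So $V=\beta(|y|-|w|)$ satisfies $\mathbb E|V|^k\le k!$. For $|t|\le\frac12$,
$$\log\mathbb Ee^{t(V-\mathbb EV)}\le\mathbb E[e^{tV}-1-tV]\le2t^2 .$$
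By the variational formula for entropy, one revision from $\nu$ changes the mean of $\sum_i|x_i|$ by at most $(\mathcal D(\nu)+2t^2)/(t\beta)$, for $0<t\le\frac12$. Take $t=64/\beta$. After $n$ revisions, the mean of $\frac1N\sum_i|x_i|$ has moved by at most
$$\frac1{32}+\frac{128\,n}{\beta^2N}\le\frac1{16}.$$
This mean is $\frac18$ under $\nu_0$ and $\frac14$ under $q$. Apply (2) with $g_i(y)=2|y|$ and $t=\frac12$. ∎

### 3.3. Reading the toll from the unused capacity

Let $A=\{Y:\langle a,Y\rangle\le a_0\}$ with $|a|=1$, so that $\sigma=Na_0-\sum_i\langle a,x_i\rangle$. At stationarity, an exponential law for $\sigma$ is expected from classical large deviation asymptotics [4]. We show that it appears after a bounded number of revisions per player.

**Theorem 3.3.** *Suppose that the clearing toll is $\lambda=\ell a$ with $\ell>0$. For each $t>0$ there is $C'=C'(B,\rho,t)$ such that*
$$\frac1n\sum_{j<n}\big|\nu_j(\sigma>t)-e^{-\beta\ell t}\big|\le C'\Big(\frac Nn+\frac1N\Big)^{1/4}.$$

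*Proof.* Constants below depend only on $B,\rho,t$. By (3), $\sum_j\mathcal D(\nu_j)\le NB$. By concavity, it is enough to show that every law $\nu$ on $\Omega$ satisfies
$$\big|\nu(\sigma>t)-e^{-\beta\ell t}\big|\le C'\big(\mathcal D(\nu)+1/N\big)^{1/4}. \tag{12}$$

For $0<|\epsilon|\le1$, let $q'=q^{(\ell+\epsilon)a}$, with mean aggregate $m'$, and put $\gamma=\langle a,m-m'\rangle$. We claim that $\gamma/\epsilon\ge c>0$. Indeed,
$$\frac{d\gamma}{d\epsilon}=\frac\beta N\sum_i\operatorname{Var}_{q'_i}\langle a,\cdot\rangle ,$$
and the densities $q'_i$ are bounded below by a constant, by Lemma 2.1. Let $w_i$ be the width of $\mathcal X_i$ in direction $a$. Shrinking $\mathcal X_i$ by the ratio $\frac13$ toward a maximizer and a minimizer of $\langle a,\cdot\rangle$ gives two sets of $\mu_i$-mass at least $3^{-T}$, separated by $w_i/3$ in this direction. So the $i$-th variance is at least a constant times $w_i^2$. The claim follows from $\frac1N\sum_iw_i\ge\langle a,m-\bar z\rangle\ge\rho$, where we used $\langle a,m\rangle=a_0$.

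We now use the test function of Stein's method for the exponential law,
$$\varphi(u)=\frac{e^{-\beta\ell(t-u)_+}-e^{-\beta\ell t}}{\beta\ell}.$$
It is $1$-Lipschitz, constant beyond $t$, and satisfies $\varphi(0)=0$ and $0\le\varphi\le t$. The event $\{\sigma=t\}$ is null, and
$$\mathbb E_\nu[\varphi'(\sigma)-\beta\ell\varphi(\sigma)]=e^{-\beta\ell t}-\nu(\sigma>t).$$

Apply Lemma 3.2 with target $q'$ and $\phi=\kappa\varphi$, where $\kappa\le\min\{\frac14,\frac1{2t}\}$. We have $\mathrm{KL}(q'\|q)+\mathrm{KL}(q\|q')=N\beta\epsilon\gamma$. So (4) gives
$$h_{q'}(\tau)\le\beta\ell\gamma+\beta\epsilon\gamma+\beta(\ell+1)|\bar\tau-m'|.$$
Moreover,
$$\frac1N\langle\nabla s,\tau-x\rangle=\kappa\varphi'(\sigma)\Big(\gamma+\langle a,m'-\bar\tau\rangle-\frac\sigma N\Big).$$
With (7) and $\mathbb E_\nu|\bar\tau-m'|\le N^{-1/2}$, we obtain
$$\kappa\gamma\,\big(e^{-\beta\ell t}-\nu(\sigma>t)\big)\le\mathcal D(\nu)+\kappa t\beta\epsilon\gamma+C'\kappa N^{-1/2}+6\kappa^2 .$$
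Take $\kappa=(\mathcal D(\nu)+1/N)^{1/2}$ and both values $\epsilon=\pm\sqrt\kappa$, and divide by $\kappa|\gamma|$. This proves (12). If this $\kappa$ is too large to be admissible, (12) is trivial. ∎

## 4. Learning a VWE by Unilateral Revisions

### 4.1. Regret against collective deviations

Each player now has a cost $f_i$ with the properties listed in Assumption 1. Play starts from $x^0\sim\nu_0$ and lasts $K$ rounds. Round $k$ consists of $JN$ rationed logit revisions with *perceived costs* $c_i^k$, and ends at a profile $x^k$.

**Definition 4.1.**

i) *Fictitious play.* Here $J=1$. After round $j$, the aggregate is published, rounded to a point $Y^j$ of a fixed $\frac1N$-net of $\mathcal M$ with at most $M=(N+1)^T$ points. With $\tilde f_i(\cdot,Y)=f_i(\cdot,Y)-\min_{\mathcal X_i}f_i(\cdot,Y)$,
$$c_i^k(y)=\frac1k\sum_{j=1}^{k-1}\tilde f_i(y,Y^j).$$

ii) *Marginal fictitious play.* Fix $\alpha\in(0,1]$. After round $j$, player $i$ privately records her marginal cost $g_i^j=\nabla_1f_i(x_i^j,\bar x^j)$. She rounds it to a point $\tilde g_i^j$ of a fixed $\alpha$-net of the unit ball with at most $(3/\alpha)^T$ points. We put $M=(3/\alpha)^{NT}$ and
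$$c_i^k(y)=\frac12+\frac1{2k}\sum_{j=1}^{k-1}\langle\tilde g_i^j,y\rangle+\alpha|y|^2 .$$

These are rationed versions of smooth fictitious play [11] and of dual averaging [19]. Their respective *collective regrets* are
$$R_K=\Big[\max_{y\in\Omega}\frac1{KN}\sum_{k,i}\big(f_i(x_i^k,Y^k)-f_i(y_i,Y^k)\big)\Big]_+,\qquad R_K'=\Big[\max_{y\in\Omega}\frac1{KN}\sum_{k,i}\langle g_i^k,x_i^k-y_i\rangle\Big]_+ .$$
The comparison profile $y$ may redistribute capacity among the players. Set
$$\omega=\frac{1+T\log(\beta/\rho)}\beta,\qquad\Delta=\frac{t_*}J\Big(\frac{B\log(eK)}K+\frac{\log M}N\Big)+19\eta .$$

**Theorem 4.1** (No collective regret). *Without any monotonicity assumption, the two rules satisfy respectively*
$$\text{i)}\quad \mathbb ER_K\le2\omega+\frac{\beta\log(eK)}{8K}+\Big(\Delta+\frac{\log(3M)}N\Big)^{1/2},$$
$$\text{ii)}\quad \mathbb ER_K'\le2\alpha+\frac{\log(eK)}{8\alpha K}+\Big(\frac\omega\alpha+\frac{\Delta+1}{\alpha\beta}\Big)^{1/2}.$$

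To read these bounds, take $b=T\log(1/\rho)$ and ignore logarithmic factors.

- With $\beta\asymp T/\varepsilon$, fictitious play has expected regret at most $\varepsilon$ after $K=\tilde O(T^3\rho^{-2}\varepsilon^{-5})$ revisions per player.
- With $\alpha\asymp\varepsilon$, $K\asymp\varepsilon^{-2}$ and $\beta\asymp T\varepsilon^{-3}$, the marginal rule needs $JK=\tilde O(T^3\rho^{-2}\varepsilon^{-9})$ revisions per player.

Both statements hold for all $N$ above a threshold $\tilde O(T^3\rho^{-2}\varepsilon^{-6})$.

The perceived costs depend on past play, so we condition on it. Call *signal* of round $j$ the value $Y^j$, or the list $(\tilde g_i^j)_i$. It is a function of $x^j$ with at most $M$ values. In this section, $\nu_k$ denotes the law of $x^k$ given the first $k-1$ signals. The symbols $\mathcal F^k,\mathcal E_B^k,h^k,q^k$ refer to the costs $c^k$, which these signals determine.

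**Lemma 4.1** (Tracking). *Under both rules, $\frac1K\sum_k\mathbb E\,\mathcal E_B^k(\nu_k)\le\Delta$.*

*Proof.* First fix the costs. Let $x\sim\nu$, and let $x'$ be the profile $j$ revisions later. Let $F,F'$ be the densities of their laws with respect to $\pi$. Since $\pi$ is invariant, $\mathbb E[F'(x')/F(x)]\le1$. By (1), $\mathcal E_B(\nu P^j)\le\mathcal E_B(\nu)+1/N$. Averaging Theorem 3.2 over a round and using (3) gives
$$\mathcal E_B(\nu P^{JN})\le\frac{t_*}{JN}\big(\mathcal F(\nu)-\mathcal F(\nu P^{JN})\big)+19\eta. \tag{13}$$

Let $\nu_k^-$ be the law of $x^{k-1}$ given the first $k-1$ signals. Then $\nu_{k+1}^-$ is $\nu_k$ conditioned on one more signal. On average, this conditioning raises $\mathrm{KL}(\cdot\|\mu)$ by the entropy of the signal, which is at most $\log M$. Both rules satisfy $0\le c_i^k\le1$ and $c_i^{k+1}\le c_i^k+\frac1{k+1}$. Therefore
$$\mathbb E\mathcal F^{k+1}(\nu_{k+1}^-)\le\mathbb E\mathcal F^k(\nu_k)+\log M+\frac{\beta N}{k+1}.$$
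Free energies are nonnegative and $\mathcal F^1(\nu_0)\le(b+\beta)N$. Hence
$$\sum_k\mathbb E\big[\mathcal F^k(\nu_k^-)-\mathcal F^k(\nu_k)\big]\le NB\log(eK)+K\log M .$$
Apply (13) to each $\nu_k^-$ and sum. ∎

*Proof of Theorem 4.1.* For $y\in\Omega$, let $\mu_y$ be the law of $(1-\frac1\beta)y+\frac1\beta(z+\rho(U-z))$, where $U\sim\mu$. It is a law on $\Omega$. For every convex $c_i$ with values in $[0,1]$,
$$\mathbb E_{\mu_y}c_i\le c_i(y_i)+1/\beta,\qquad\mathrm{KL}(\mu_y\|\mu)\le NT\log(\beta/\rho). \tag{14}$$

i) We first bound the auctioneer's regret by the usual regularized-leader argument. Put
$$L_k(\nu)=\frac1N\mathbb E_\nu\sum_i\tilde f_i(x_i,Y^k),\qquad\Gamma_k=\frac k{\beta N}\mathcal F^k=\sum_{j<k}L_j+\frac k{\beta N}\mathrm{KL}(\cdot\|\mu).$$
By (6), and then (2) with $t=\beta/k$,
$$\Gamma_{k+1}(q^{k+1})\ge\Gamma_k(q^k)+\frac k{\beta N}\mathrm{KL}(q^{k+1}\|q^k)+L_k(q^{k+1})\ge\Gamma_k(q^k)+L_k(q^k)-\frac\beta{8k}.$$
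Sum over $k$, and use $\Gamma_1\ge0$, $\Gamma_{K+1}(q^{K+1})\le\Gamma_{K+1}(\mu_y)$ and (14). For every realization and every $y\in\Omega$,
$$\frac1K\sum_kL_k(q^k)\le\frac1{KN}\sum_{k,i}\tilde f_i(y_i,Y^k)+2\omega+\frac{\beta\log(eK)}{8K}.$$

The realized average cost in round $k$ differs from $L_k(q^k)$ by at most $G(x^k)$, where
$$G(x)=\max_Y\Big|\frac1N\sum_i\big(\tilde f_i(x_i,Y)-\mathbb E_{q^k}\tilde f_i(\cdot,Y)\big)\Big|\le1$$
and $Y$ ranges over the net. Write $h=h^k_{\nu_k}$. By (7) and (2), $\mathbb E_{\nu_k}e^{N(G^2-h)}\le2M$. Hence $\mathbb E_{\nu_k}(G^2-h)_+\le\log(3M)/N$. Since $G^2\le\min\{h_+,B\}+(G^2-h)_+$,
$$\mathbb E_{\nu_k}G^2\le\mathcal E_B^k(\nu_k)+\log(3M)/N .$$
Lemma 4.1 and the Cauchy–Schwarz inequality give i).

ii) Write $\langle x,y\rangle_2=\frac1N\sum_i\langle x_i,y_i\rangle$. Let $w^k$ minimize $C_k(y)=\frac1N\sum_ic_i^k(y_i)$ on $\Omega$. It also minimizes $\Gamma_k(y)=\sum_{j<k}\langle\tilde g^j,y\rangle_2+2\alpha k\|y\|_2^2$. By strong convexity,
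$$\Gamma_{k+1}(w^{k+1})\ge\Gamma_k(w^k)+2\alpha k\|w^{k+1}-w^k\|_2^2+\langle\tilde g^k,w^{k+1}\rangle_2\ge\Gamma_k(w^k)+\langle\tilde g^k,w^k\rangle_2-\frac1{8\alpha k}.$$
Summing gives $\frac1K\sum_k\langle\tilde g^k,w^k-y\rangle_2\le\alpha+\frac{\log(eK)}{8\alpha K}$ for all $y\in\Omega$. Accounting for rounding,
$$R_K'\le2\alpha+\frac{\log(eK)}{8\alpha K}+\frac1K\sum_k\|x^k-w^k\|_2 .$$

By (14), $\mathcal F^k(q^k)\le\mathcal F^k(\mu_{w^k})\le\beta N(C_k(w^k)+\omega)$. Thus
$$\beta\big(C_k(x)-C_k(w^k)-\omega\big)\le h^k_{\nu_k}(x)-\tfrac1N\log\nu_k(x).$$
The left side is also at most $B$, and $\mathbb E_{\nu_k}(\log\nu_k)_-\le1$ by (1). Strong convexity then yields
$$\alpha\,\mathbb E_{\nu_k}\|x-w^k\|_2^2\le\mathbb E_{\nu_k}C_k-C_k(w^k)\le\omega+\frac{\mathcal E_B^k(\nu_k)+1}\beta .$$
Lemma 4.1 and the Cauchy–Schwarz inequality give ii). ∎

### 4.2. Convergence to the VWE of the nonatomic game

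Let player $i$ represent $\Theta_i=[\frac{i-1}N,\frac iN)$, and identify finite profiles with step functions. The mismatch between the population and the nonatomic game is
$$\delta=\sum_i\int_{\Theta_i}\Big(d_H(\mathcal X_\theta,\mathcal X_i)+\sup_{\mathcal M^2}|\nabla_1f_\theta-\nabla_1f_i|\Big)d\theta ,$$
where $d_H$ is the Hausdorff distance. Every game satisfying Assumption 1 has populations with $\delta\to0$. Indeed, if player $i$ receives the type of a uniform point of $\Theta_i$, then $\mathbb E\delta\to0$ by Lusin's theorem. If $\delta\le\rho$, the profile $z$ of Assumption 3 exists, as shown below.

**Theorem 4.2** (Convergence to VWE). *Let Assumptions 1–3 hold, with $\delta\le\rho$, and consider either of the following cases.*

*(a) The game is monotone and the players use marginal fictitious play. Set $\varepsilon=\mathbb ER_K'+5\delta/\rho$.*

*(b) The game is a public products game with monotone tariff and the players use fictitious play. Set $\varepsilon=\mathbb ER_K+2/N+5\delta/\rho$.*

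*Then the following hold.*

*i) The time average $\hat x=\frac1K\sum_kx^k$ satisfies $\mathbb E\operatorname{dist}_{L^2}(\hat x,\mathcal W)\le\Xi(\varepsilon)$. The function $\Xi$ depends only on the nonatomic game, and $\Xi(\varepsilon)\to0$ as $\varepsilon\to0$.*

*ii) Let $x^*\in\mathcal W$. In case (a), strong monotonicity with modulus $\gamma$ gives $\frac1K\sum_k\mathbb E\|x^k-x^*\|_2^2\le\varepsilon/\gamma$, and aggregatively strong monotonicity gives $\frac1K\sum_k\mathbb E|\bar x^k-\int x^*|^2\le\varepsilon/\gamma$. In case (b), a tariff that is strongly monotone with modulus $\gamma$ gives the latter bound with $Y^k$ in place of $\bar x^k$.*

*Proof.* We first transfer profiles between the two games. Projecting each $y_\theta$ on $\mathcal X_i$ and averaging over $\Theta_i$ changes the aggregate by at most $\delta$. Applied to the profile of Assumption 2, this produces $z$.

In either game, a profile whose aggregate is within $\delta$ of $A$ becomes feasible when mixed with the interior profile with weight $\delta/(\delta+\rho)$. This moves each action by at most $\delta/\rho$. Consequently:

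- each $y\in\boldsymbol{\mathcal X}(A)$ has a companion $y'\in\Omega$ with $\frac1N\sum_i|y_i'-N\int_{\Theta_i}y|\le2\delta/\rho$;
- there is $\tilde x\in\boldsymbol{\mathcal X}(A)$ with $\|\tilde x-\hat x\|_1\le2\delta/\rho$.

Fix $y\in\boldsymbol{\mathcal X}(A)$ and put $Y=\int y$. In case (a), let $R=R_K'$ and $D_k(y)=\langle g_{x^k}-g_y,x^k-y\rangle_2\ge0$. Then
$$\langle g_y,x^k-y\rangle_2+D_k(y)=\langle g_{x^k},x^k-y\rangle_2\le\frac1N\sum_i\langle g_i^k,x_i^k-y_i'\rangle+\frac{3\delta}\rho .$$

In case (b), let $R=R_K+2/N$ and $D_k(y)=\langle p(Y^k)-p(Y),Y^k-Y\rangle\ge0$. By Jensen's inequality and convexity,
$$\frac1N\sum_i\big(f_i(x_i^k,Y^k)-f_i(y_i',Y^k)\big)\ge\int\langle\nabla_1f_\theta(y_\theta,Y^k),x_\theta^k-y_\theta\rangle\,d\theta-\frac{3\delta}\rho .$$
Here $\nabla_1f_\theta(y_\theta,Y^k)=g_y(\theta)+p(Y^k)-p(Y)$ and $|p(Y^k)-p(Y)|\le2$. So the integral is at least $\langle g_y,x^k-y\rangle_2+D_k(y)-2/N$.

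In both cases, averaging over $k$ gives
$$\langle g_y,\tilde x-y\rangle_2+\frac1K\sum_kD_k(y)\le R+\frac{5\delta}\rho\qquad\text{for all }y\in\boldsymbol{\mathcal X}(A).$$
For $y=x^*$ the first term is nonnegative, which proves ii).

Dropping the terms $D_k$ shows that $\mathbb E\operatorname{Gap}(\tilde x)\le\varepsilon$, where
$$\operatorname{Gap}(x)=\sup_{y\in\boldsymbol{\mathcal X}(A)}\langle g_y,x-y\rangle_2$$
is nonnegative on $\boldsymbol{\mathcal X}(A)$. Also $\|\tilde x-\hat x\|_2^2\le\varepsilon$, and all distances are at most one. So i) follows from Markov's inequality and Lemma A.2. ∎

## 5. Illustration on Peak Consumption

Household $\theta$ consumes $x_\theta\in[0,\frac12]$ at peak time and values each unit at $\theta$. The unit price equals the aggregate $X$, so $f_\theta(y,X)=y(X-\theta)$. The network imposes $X\le\frac18$. This is a public products game with monotone tariff, and it is not strongly monotone.

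At its unique VWE, the households with $\theta>\frac34$ consume $\frac12$ and the others consume nothing. The supporting toll is $\frac34-\frac18=\frac58$.

Consider instead the profile in which only the households with $\theta\in[\frac18,\frac38]$ consume, each taking $\frac12$. No consumer wants to give anything up, and the network is full. Improving moves therefore leave this profile unchanged, although it yields only $\frac27$ of the gross value $\int\theta x_\theta\,d\theta$ obtained at the VWE.

Under rationed logit fictitious play, Theorems 4.1 and 4.2 bring time-averaged individual consumption within any prescribed expected $L^2$ distance of the VWE. The same number of revisions per household suffices for all large populations with small mismatch.

If perceived costs are frozen at $X=\frac18$, the clearing toll tends to $\frac58$ as $N$ and $\beta$ grow. By Theorem 3.3, the unused capacity of the whole network is then close to an exponential variable of mean about $8/(5\beta)$, where one household consumes at most $\frac12$.

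## 6. Conclusion

A hard aggregate constraint and a common logit precision together have the effect of a market-clearing toll. They do so in a number of revisions per player of order $\beta^2$, whatever the size and heterogeneity of the population. This gives the VWE, which is defined by collective deviations, a foundation in unilateral feasible behavior.

The proofs require convex action sets, an interior point of the constraint and an initial law with a density. The order $\beta^2$ is optimal, but we do not claim that the exponents $5$ and $9$ following Theorem 4.1 are. We also leave open whether ordinary fictitious play suffices in all monotone games, and whether memoryless logit revisions converge in monotone games without a potential.

## Appendix A. From a Small Gap to a Small Distance

The first lemma uses an argument on faces of Aumann integrals that goes back to Olech [20].

**Lemma A.1.** *Let $\theta\mapsto Z_\theta\subset\mathbb R^d$ be measurable and uniformly bounded, with nonempty compact convex values. If selections $\xi^n$ satisfy $\int\xi^n\to\zeta$, then their $L^1$ distance to the set of selections with integral $\zeta$ tends to zero.*

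*Proof.* The set $I$ of integrals of selections is compact and convex [3]. We argue by induction on its dimension.

If $\zeta$ is in the relative interior of $I$, write $\zeta=(1-t_n)\int\xi^n+t_n\zeta^n$ with $\zeta^n\in I$ and $t_n\to0$. Mixing the corresponding selections proves the claim.

Otherwise, some linear form $l$, nonconstant on $I$, is maximal at $\zeta$. Let $Z'_\theta$ be the face of $Z_\theta$ on which $l$ is maximal. The nonnegative functions $\max_{Z_\theta}l-l(\xi_\theta^n)$ tend to zero in $L^1$. By compactness of $Z_\theta$ and passage to a.e. convergent subsequences, so do the functions $\operatorname{dist}(\xi_\theta^n,Z_\theta')$. Replace $\xi^n_\theta$ by its projection on $Z_\theta'$ and apply the induction hypothesis to $Z'$, whose integral has smaller dimension. ∎

**Lemma A.2.** *Under Assumptions 1 and 2, if $x^n\in\boldsymbol{\mathcal X}(A)$ and $\operatorname{Gap}(x^n)\to0$, then $\operatorname{dist}_{L^2}(x^n,\mathcal W)\to0$.*

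*Proof.* Arguing along subsequences, we may assume that $\int x^n\to Y\in A$. Put $\phi_\theta=f_\theta(\cdot,Y)-f_\theta(Y,Y)$, so that $|\phi_\theta|\le1$ on $\mathcal M$, and let $V(x)=\int\phi_\theta(x_\theta)\,d\theta$. By dominated convergence,
$$\varpi(t)=\int\sup_{y,Y'\in\mathcal M,\ |Y'-Y|\le t}|\nabla_1f_\theta(y,Y')-\nabla_1f_\theta(y,Y)|\,d\theta\longrightarrow0\quad\text{as }t\to0 .$$

For $w\in\boldsymbol{\mathcal X}(A)$ and $t\in(0,1)$, let $y=(1-t)x^n+tw$. Then $\langle g_y,y-w\rangle_2\le\operatorname{Gap}(x^n)/t$. By convexity, for large $n$,
$$V(x^n)-V(w)\le t+V(y)-V(w)\le t+\varpi(2t)+\operatorname{Gap}(x^n)/t .$$
Hence $V(x^n)\to V_*=\inf_{\boldsymbol{\mathcal X}(A)}V$.

Apply Lemma A.1 to $Z_\theta=\{(y,u):y\in\mathcal X_\theta,\ \phi_\theta(y)\le u\le1\}$ and $\xi^n_\theta=(x^n_\theta,\phi_\theta(x^n_\theta))$. It shows that $x^n$ approaches, in $L^1$ and hence in $L^2$, the set of profiles $x$ with $\int x=Y$ and $V(x)\le V_*$. Such a profile minimizes $V$ on $\boldsymbol{\mathcal X}(A)$. Since $\int x=Y$, its first-order condition says that it is a VWE. ∎
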